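# The Tangent Internal Model. The Smallest Error of Tracking and Observing an Unknown Exponentially Unstable Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tracking and observation under bounded disturbances are considered for a signal generated by an unknown linear model whose modes all grow exponentially. Under stabilizability, detectability, regularity and nonresonance assumptions, the smallest ultimate error that causal nonlinear controllers can guarantee on an open set of such signals is determined. It equals the supremum, over that set, of the optimal errors for a known but larger *tangent* model. For a scalar signal with characteristic polynomial $a$, the tangent model has polynomial $a^2$. For a known plant, one controller comes within any given $\varepsilon$ of the tangent value for signals of all orders, and no controller beats this value outside a meagre set. The loss relative to a known model can be arbitrarily large, however small the uncertainty. If the error is measured, every prescribed level above the tangent value can also be reached when the plant is unknown.

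*Keywords:* tracking problem, observation problem, bounded disturbances, unstable reference model, internal model, adaptive control.

## 1. Introduction

Bounds on the effect of bounded disturbances on a stabilized linear system are provided by invariant ellipsoids [1, 2]. In [3] ellipsoids were replaced by attracting cylinders, which makes it possible to track or observe an unstable model: the state grows, while the error stays bounded. However, the conditions of [3] include equalities between the matrices of the models. An arbitrarily small error in an unstable eigenvalue generally makes the tracking error grow exponentially. It is therefore natural to ask what error can be guaranteed when the unstable model is not known exactly.

The internal model principle [4] requires known eigenvalues. Its adaptive versions [5, 6] deal with unknown bounded signals. For such signals ignorance may cost nothing in the limit: in [7], for an unknown harmonic model and Gaussian noise, the error converges to that of a regulator with known frequencies. Asymptotically near-optimal adaptive control under bounded disturbances goes back to [8], and an exact transient value for a scalar adaptive problem was found in [9]. For growing signals, statistics suggests a different picture. In explosive autoregression the effect of parameter estimation on prediction does not die out [10], and the limit experiment is nonstandard [11]. These works do not give the optimal worst-case error for an unknown unstable model.

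The aim of the present paper is to find this error. Under the assumptions of Section 4, an unknown unstable model turns out to be exactly as difficult as its known tangent model. Both bounds refer to the class of all causal controllers, with no restriction on memory, continuity or time variation.

Several ideas are borrowed. Repeating an internal model is a known way to reduce sensitivity to its parameters [12]. Passing to a limit problem, correcting a preliminary estimate, and allowing a small exceptional set follow the pattern of Le Cam's theory [13]. Estimation in an unknown shift-invariant space is studied in [14]. The search through a countable family of controllers originates in [15], and the reduction in Section 4 is the usual observer form of the Youla parametrization.

The following notation is used: $p=d/dt$; $|\cdot|$ is the Euclidean norm; $\|\cdot\|$ is the norm of $L_\infty(\mathbb R)$ or the induced norm; $\|\cdot\|_I$ is the norm of $L_\infty(I)$. Inequalities and upper limits are understood up to null sets. A *filter* is a proper rational matrix without imaginary poles. It acts on $L_\infty(\mathbb R)$ as a constant matrix plus convolution with a kernel that decays exponentially in both directions. A rational matrix is *stable* if its poles lie in the open left half-plane. Stable filters are causal.

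## 2. Motivating example

Suppose that the derivative of the signal $d(t)=ce^{\lambda t}$, $\lambda>0$, $c\ne0$, is to be estimated from a noisy measurement:

$$
y=d+w,\qquad z=u-\dot d,\qquad |w(t)|\le 1. \tag{1}
$$

If $\lambda$ is known, the estimate $u=\lambda y$ gives $|z|\le\lambda$. If $\lambda$ is only known to lie in an interval, no finite-dimensional linear time-invariant observer keeps $z$ bounded, since its proper transfer function would have to equal $\lambda$ throughout the interval.

By time $\sigma$ the parameter can be identified with accuracy of order $e^{-\lambda\sigma}$. One might thus expect an adaptive observer to recover the bound $\lambda$. But the parameter error multiplies a signal of order $e^{\lambda\sigma}$. Indeed, as $\sigma\to\infty$,

$$
(ce^{\lambda\sigma}+c_0)\exp\!\big((\lambda+c_1c^{-1}e^{-\lambda\sigma})t\big)-d(\sigma+t)\ \longrightarrow\ (c_0+c_1t)e^{\lambda t}. \tag{2}
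$$

At every late moment the observer therefore faces the uncertainty of the model $(p-\lambda)^2f=0$. It is shown below that the optimal error tends to $4.591\ldots\lambda$ as the uncertainty interval shrinks to the point $\lambda$.

## 3. Geometric foundations of the tangent model

**Definition 1.** The set $\mathcal M_q$ consists of the functions $d:\mathbb R\to\mathbb R^m$ whose minimal monic annihilating polynomial $a_d$, $a_d(p)d=0$, has degree $q$ and has all its roots in the open right half-plane. These roots are the *exponents* of $d$.

The coefficients of $a_d$ and the vectors $d(0),\dots,d^{(q-1)}(0)$ serve as coordinates. Minimality means that $d,\dots,p^{q-1}d$ are linearly independent, so $\mathcal M_q$ is an open subset of $\mathbb R^{(m+1)q}$. The disjoint union of all $\mathcal M_q$, $q\ge0$, is denoted by $\mathcal M$. A finite-dimensional shift-invariant linear space contained in $\mathcal M$ is called a *model*.

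**Definition 2.** For $d\in\mathcal M_q$ and a monic polynomial $b$ of degree $q$ with roots in the open right half-plane, put

$$
V(d)=\operatorname{span}\{d,\dots,p^{q-1}d\},\qquad T(d,b)=\{f:\ b(p)f\in V(d)\}. \tag{3}
$$

The space $T(d)=T(d,a_d)$ is called the *tangent model* of $d$.

The space $V(d)$ is the smallest model containing $d$. If $m=1$, then $V(d)=\ker a_d(p)$ and $T(d)=\ker a_d(p)^2$. In general, $T(d)$ contains the $m$ copies of the dynamics familiar from [4] and has $q$ further dimensions.

**Statement 1.** *The space $T(d,b)$ is a model of dimension $(m+1)q$. It can be written as $\{He^{St}\eta:\eta\in\mathbb R^{(m+1)q}\}$, where $H$ is constant, $S$ depends continuously on $(d,b)$, and $-S$ is Hurwitz. Moreover, $V(d_1)-V(d_2)\subset T(d_1,a_{d_2})$ for all $d_1,d_2\in\mathcal M_q$.*

Thus the difference of two solutions of nearby models, however large these solutions are, belongs to a model close to the tangent one. The next statement is a converse and generalizes (2).

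**Statement 2.** *Let $d\in\mathcal M_q$, $t_*>0$, and let $f$ range over a bounded subset of $T(d)$. For large $\sigma$ there are signals $d^+\in\mathcal M_q$ such that, as $\sigma\to\infty$ and uniformly in $f$, one has $d^+\to d$ in $\mathcal M_q$ and*

$$
\big\|p^j\big(d^+-d-f(\cdot-\sigma)\big)\big\|_{(-\infty,\,\sigma+t_*]}\to0,\qquad j=0,1,\dots
$$

The proofs of Statements 1 and 2 are given in the Appendix.

## 4. Analysis. The smallest error for a known model

Consider, for $t\ge0$, a system written in deviations from its ideal motion:

$$
\begin{aligned}
\dot x&=Ax+Bv+Cw, & v&=u-U(p)d,\\
y&=Dx+Y(p)d+N_1w,\quad & z&=Kx+Jv+N_2w.
\end{aligned} \tag{4}
$$

Here $u$ is the control, $y$ is the measurement, $z$ is the error, $d\in\mathcal M$, and $\|w\|\le1$. The matrices $U,Y$ are polynomial, and $N_1,N_2$ are filters. The signals $U(p)d$ and $Y(p)d$ are the control and the measurement in the ideal motion. Tracking and observation problems are put in this form in Section 5.1.

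The following is assumed throughout.

**(A1)** The pair $(A,B)$ is stabilizable and the pair $(D,A)$ is detectable.

**(A2)** (Regularity.) The matrices $N_1(\infty)$ and $\begin{bmatrix}A-i\omega I&C\\D&N_1(i\omega)\end{bmatrix}$, $\omega\in\mathbb R$, have full row rank. In addition, $J=0$ or $N_2(\infty)=0$.

The rank conditions are the usual requirement that no measurement be free of noise. A signal $d$ is called *nonresonant* if

$$
\begin{bmatrix}A-\lambda I&-BU(\lambda)\\D&Y(\lambda)\end{bmatrix}\quad\text{has full column rank} \tag{5}
$$

at each of its exponents $\lambda$. Such signals form an open set $\mathcal N\subset\mathcal M$.

A *controller* $\mathcal K$ is any causal map $y\mapsto u$ of locally bounded signals for which the loop is well posed. This means that, with an arbitrary locally bounded signal added to $y$, the loop has a unique solution, and this solution depends causally on the added signal.

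**Definition 3.** The *error* of a controller on a signal $d$ and the *value* of a set $\mathcal D\subset\mathcal M$ are

$$
E(\mathcal K,d)=\sup_{x(0),\ \|w\|\le1}\ \limsup_{t\to\infty}|z(t)|,\qquad
\Gamma(\mathcal D)=\inf_{\mathcal K}\ \sup_{d\in\mathcal D}E(\mathcal K,d).
$$

If $(x,v)$ is unbounded for some $x(0)$ and $w$, then $E(\mathcal K,d)=\infty$ by convention.

To describe the value of a known model, choose $F_0,L_0$ so that $A_F=A+BF_0$ and $A_L=A-L_0D$ are Hurwitz, and introduce

$$
\dot x_o=Ax_o+Bu+L_0r,\quad x_o(0)=0,\qquad r=y-Dx_o,\qquad u=F_0x_o+\tilde u. \tag{6}
$$

Since $y$ equals the zero-state response to $u$ plus a causal function of $r$, every controller defines a causal map $\tilde u=\Phi(r)$.

Let $o_t$ denote exponentially decaying terms. A stable rational matrix, proper or not, acts on $\mathcal M$ by differentiation and convolution over the past. Subtracting (6) from (4) gives $x-x_o=R_1d+R_2w+o_t$, where

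$$
R_1=-(sI-A_L)^{-1}(BU+L_0Y),\qquad R_2=(sI-A_L)^{-1}(C-L_0N_1).
$$

Put $W=Y+DR_1$, $Z=U+F_0R_1$ and $N=N_1+DR_2$. Let $\tilde v=\tilde u-Zd$, extended by zero to $t<0$. Then $v=F_0x+\tilde v-F_0R_2w+o_t$, and hence

$$
r=Wd+Nw+o_t,\qquad z=G\tilde v+N_0w+o_t. \tag{7}
$$

Here $G=J+(K+JF_0)(sI-A_F)^{-1}B$, and $N_0$ is a filter with $N_0(\infty)=N_2(\infty)$. The pair $(x,v)$ is bounded if and only if $\tilde v$ is bounded. For given $d$ and $w$, a suitable choice of $x(0)$ removes the term $o_t$ from $r$.

In the matrices in (A2) and (5), subtract $L_0$ times the second block row from the first and take the Schur complement. This shows that $N$ has full row rank on the imaginary axis and at infinity. It therefore has the right inverse filter $N^\dagger=N^{\rm T}(-s)\big(N(s)N^{\rm T}(-s)\big)^{-1}$. It also shows that (5) is equivalent to injectivity of $W(\lambda)$. Comparing leading coefficients at each exponent, one sees that $Wf=0$ and $f\in\mathcal N$ imply $f=0$.

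Now let $T\subset\mathcal N$ be a model. Write its elements as $f=He^{St}\eta$ with $\dim\eta=\dim T$. Then $Wf=H_1e^{St}\eta$ and $Zf=H_2e^{St}\eta$, and $(H_1,S)$ is observable. Choose $L_1$ so that $S-L_1H_1$ is Hurwitz, and define the stable filters

$$
\Theta=I-H_1(sI-S+L_1H_1)^{-1}L_1,\qquad \Lambda=H_2(sI-S+L_1H_1)^{-1}L_1. \tag{8}
$$

They produce the innovation and the estimate of a Luenberger observer, so that

$$
\begin{gathered}
\Theta Wf=0,\qquad \Lambda Wf=Zf\qquad(f\in T),\\
\Theta^{-1}=I+H_1(sI-S)^{-1}L_1,\qquad \Lambda\Theta^{-1}=H_2(sI-S)^{-1}L_1.
\end{gathered} \tag{9}
$$

Put $P=\Theta N$ and $Q=G\Lambda N+N_0$.

**Theorem 1.** *Under (A1) and (A2), for every model $T\subset\mathcal N$,*

$$
\Gamma(T)=\inf_\Psi\ \sup_{\|w\|\le1}\|G\Psi(Pw)+Qw\|\le\|Q\|, \tag{10}
$$

*where $\Psi$ ranges over the causal maps of $L_\infty(\mathbb R)$ with bounded range. The function $d\mapsto\Gamma(T(d))$ is continuous on $\mathcal N$.*

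The proof is given in the Appendix. Problem (10) is a peak-to-peak ($L_1$) problem with a nonlinear controller, of the kind studied in [16]. It contains neither unknown parameters nor growing signals.

## 5. Synthesis. The tracking problem with an unknown unstable model

### 5.1. Problem statement

The signal in (4) is now known only to belong to an open set $\mathcal O\subset\mathcal N$. This set may be a small ball, or it may contain signals of all orders. The problem is to find $\Gamma(\mathcal O)$.

Two special cases connect it with [3]. Let $\dot x_r=A_2x_r+C_2w$, where $-A_2$ is Hurwitz. Every solution has the form $x_r=e^{A_2t}\xi+N_rw$, with the filter $N_r=(sI-A_2)^{-1}C_2$.

1. *Tracking problem.* Let $\dot x_p=A_1x_p+B_1u+C_1w$ and $y=z=D_1x_p-D_2x_r+F_1w$. Suppose that $\dim u=\dim y$ and that $\begin{bmatrix}A_1-\lambda I&B_1\\D_1&0\end{bmatrix}$ is invertible at the eigenvalues of $A_2$. Then the equations $\dot x^*=A_1x^*+B_1d$, $D_1x^*=D_2e^{A_2t}\xi$ have a solution whose exponents are among these eigenvalues. The substitution $x=x_p-x^*$ gives (4) with $U=I$, $Y=0$, $J=0$.

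2. *Observation problem.* Let $A_2$ be a companion matrix in phase coordinates, $y=x_{r1}+F_1w$ and $z=u-x_r$. Take for $d$ the first component of $e^{A_2t}\xi$. This gives (4) with an empty state $x$, $Y=1$, $U=(1,p,\dots,p^{\dim x_r-1})^{\rm T}$ and $J=I$.

### 5.2. Main result

**Theorem 2.** *Let system (4) be known and satisfy (A1) and (A2).*

*(a) For every controller $\mathcal K$, the set $\{d\in\mathcal N:\ E(\mathcal K,d)<\Gamma(T(d))\}$ is meagre.*

*(b) For every $\varepsilon>0$ there is a controller $\mathcal K$ such that $E(\mathcal K,d)\le\Gamma(T(d))+\varepsilon$ for all $d\in\mathcal N$.*

*Consequently, for every nonempty open set $\mathcal O\subset\mathcal N$,*

$$
\Gamma(\mathcal O)=\sup_{d\in\mathcal O}\Gamma(T(d)). \tag{11}
$$

As $\mathcal O$ shrinks to a point $d_0$, the optimal error thus tends to $\Gamma(T(d_0))$, whereas exact knowledge of the model gives $\Gamma(V(d_0))$. Section 6 shows that the ratio of these numbers can be arbitrarily large. The exceptional set in (a) cannot be dropped, since a controller may be designed for the single model $V(d_0)$.

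**Remark 1.** If $C_2\ne0$ in Section 5.1, then the filters also depend on the unknown model. Theorem 2 remains true when $N_1,N_2$ are known functions of $d$ that are continuous in the induced norm and satisfy (A2). The value $\Gamma(T(d))$ is then calculated with the filters frozen at $d$.

The next result shows that the same error levels are available when the plant is uncertain. The structural matrices $U,Y$ remain fixed. Two systems are called close if their matrices are close and their filters are close in the induced norm.

**Theorem 3.** *(a) Let (A1) and (A2) hold, $d_0\in\mathcal N$ and $g>\Gamma(T(d_0))$. There are a ball $\mathcal U$ centred at $d_0$ and a controller with $E\le g$ for all $d\in\bigcup_{d'\in\mathcal U}V(d')$ and all sufficiently close systems.*

*(b) Fix $g>0$, an open subset $\Omega$ of the open right half-plane, and a matrix $K_0$. There is one controller with the following property. Let (4) be any system, of any order, that satisfies (A1) and (A2) and has measured error $z=K_0y$. Let $d$ be nonresonant, have its exponents in $\Omega$, and satisfy $\Gamma(T(d))<g$. Then $\limsup|z(t)|\le g$ for all $x(0)$ and $\|w\|\le1$. If (5) holds throughout $\Omega$, then $(x,v)$ is also bounded.*

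In (b) the set $\Omega$ may be the whole open right half-plane. The proofs of Theorems 2 and 3 and of Remark 1 are given in the Appendix.

### 5.3. Computational aspects

The controller of Theorem 3(a) is a linear observer for $T=T(d_0)$ whose bias is corrected by least squares. Let $\mathcal D=\bigcup_{d'\in\mathcal U}V(d')$, with $\mathcal U$ closed.

**Algorithm 1.**

1. At an integer time $t_0$, start (6) and the filters (8) from zero states. Put $\hat d_{t_0}=0$, and set $r=0$ and $\nu=0$ for $t<t_0$.
2. At each integer $k>t_0$, find $\hat d_k\in\mathcal D$ minimizing $\int_{k-1}^k|r-W\hat d_k|^2dt$.
3. On $[k,k+1)$, $k\ge t_0$, apply

$$
\nu=\Theta r-\Theta W\hat d_k,\qquad \tilde u=\Lambda r-(\Lambda W-Z)\hat d_k+\Psi(\nu). \tag{12}
$$

A nearly optimal $\Psi$ is obtained from (10) in Lemma 2 of the Appendix. No efficient method for computing it is claimed. Theorems 2(b) and 3(b) also use an enumeration, and they give no bound on the transients.

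**Remark 2.** One may instead take for $\Psi$ any stable strictly proper filter, for instance zero or a filter designed by the ellipsoid method. For any $\varepsilon>0$ and sufficiently small uncertainty in the model and the plant, Algorithm 1 then gives

$$
\limsup_{t\to\infty}|z(t)|\le\big(\|G\Psi P+Q\|+\varepsilon\big)\|w\|.
$$

In particular, $z\to0$ when $w=0$, so both goals posed in [3] are met without exact knowledge of the model. This is proved together with Lemma 3.

## 6. Examples

### 6.1. Tracking problem

Let

$$
y=z=G(u-d)+w,\qquad G(s)=\frac{s-b}{(s+1)^2},\quad 0<b<1,\qquad d_0=e^t.
$$

With $F_0=0$ and $L_0=0$ one has $W=-G$ and $Z=N=N_0=1$. If the model is known, the control $u=-r/G(1)$ gives $z=w-Gw/G(1)+o_t$. Since $\|G\|\le3$,

$$
\Gamma(V(d_0))\le1+\frac{12}{1-b}.
$$

For the tangent model, take $w=-te^{t+1}$ for $t\le0$ and $w=0$ for $t>0$. Then $\|w\|=1$, and on $t\le0$ one has $w=Wf$ for some $f\in T(d_0)$. Let $z_\pm$ be the errors in (10) corresponding to $\pm w$. Then

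$$
z_+-z_-=G\zeta+2w,\qquad \zeta=\Psi(Pw)-\Psi(-Pw)+2\Lambda w.
$$

By (9) and causality, $\zeta=2f$ and $z_+=z_-$ on $t\le0$. Hence $e^{-bt}\zeta$ is integrable on $\mathbb R$, and $G(b)=0$ gives

$$
\int_0^\infty e^{-bt}(z_+-z_-)\,dt=2\int_{-\infty}^0e^{-bt}w\,dt=\frac{2e}{(1-b)^2}.
$$

Therefore

$$
\Gamma(T(d_0))\ge\frac{eb}{(1-b)^2}.
$$

Near resonance, arbitrarily small uncertainty raises the error from order at most $(1-b)^{-1}$ to order at least $(1-b)^{-2}$.

### 6.2. Observation problem

Replace the error in (1) by $z=u-d^{(k)}$, $k\ge1$, and let $d_0=e^{\lambda t}$. Here $W=N=G=1$, $N_0=0$ and $Z=p^k$. Let $\beta=3.591\ldots$ be the root of $\ln\beta=1+1/\beta$. Then

$$
\Gamma(V(d_0))=\lambda^k,\qquad \Gamma(T(d_0))=(1+k\beta)\lambda^k.
$$

Indeed, let $f$ belong to the model and satisfy $|f|\le1$ on $t\le0$. The disturbances equal to $\pm f$ on $t\le0$ and to zero afterwards give $Pw=0$ and $Qw=\pm f^{(k)}$ on $t\le0$. By (10), the value is at least $|f^{(k)}(0)|$. The lower bounds follow by taking $f=e^{\lambda t}$ and $f=(1+\beta\lambda t)e^{\lambda t}$; the minimum of the second function is exactly $-1$.

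The bounds are attained by $u=\lambda^ky$ and by

$$
u(t)=\lambda^k\Big[\Big(1+\frac kh\Big)y(t)-\frac{k\beta}{h}\,y\Big(t-\frac h\lambda\Big)\Big],\qquad h=\ln\beta.
$$

The last estimate is exact on $T(d_0)$, and the absolute values of its coefficients sum to $(1+k\beta)\lambda^k$. The case $k=1$ gives the number announced in Section 2.

## 7. Conclusion

Under (A1), (A2) and nonresonance, the optimal ultimate error for an unknown exponentially unstable model has been identified with the optimal error for its known tangent model. The result covers tracking and observation, and it gives both a controller structure and a lower bound for all causal controllers. Exponential growth is used essentially in the lower bound. Unknown modes on the imaginary axis are not covered.

## Appendix

**Proof of Statement 1.** An element $f\in T(d,b)$ is uniquely determined by the coefficients in $b(p)f=\sum_{j<q}\alpha_jp^jd$ and by $f(0),\dots,f^{(q-1)}(0)$. These data are arbitrary; collect them in $\eta$. Differentiation maps $T(d,b)$ into itself. It acts on the $\alpha_j$ by the companion matrix of $a_d$, and $f^{(q)}(0)$ is found from the differential equation. Its matrix $S$ is therefore continuous in $(d,b)$. Since $a_d(S)b(S)=0$, the matrix $-S$ is Hurwitz. The matrix $H$ selects $f(0)$.

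Finally, if $f_i\in V(d_i)$, then $a_{d_2}(p)(f_1-f_2)=a_{d_2}(p)f_1\in V(d_1)$. ∎

**Proof of Statement 2.** Let $\varphi=a_d(p)f\in V(d)$. Then $\varphi(\cdot-\sigma)=\alpha_\sigma(p)d$ for a unique polynomial $\alpha_\sigma$ of degree less than $q$. All exponents have positive real parts, so $\alpha_\sigma\to0$.

Put $b=a_d-\alpha_\sigma$. Let $f_\sigma$ solve $b(p)f_\sigma=\varphi$ with the same Cauchy data at zero as $f$, and set $d^+=d+f_\sigma(\cdot-\sigma)$. Then

$$
b(p)d^+=-\alpha_\sigma(p)d+\varphi(\cdot-\sigma)=0.
$$

By Statement 1, $f=He^{St}\eta$ and $f_\sigma=He^{S_\sigma t}\eta$ with $S_\sigma\to S$. Since $-S$ is Hurwitz, $f_\sigma\to f$ with each derivative, uniformly on $(-\infty,t_*]$. Also, $b\to a_d$, and the Cauchy data of $d^+$ at zero tend to those of $d$. As $\mathcal M_q$ is open, $d^+\in\mathcal M_q$ for large $\sigma$, and $d^+\to d$. All estimates are uniform for bounded $\eta$. ∎

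Below, $\gamma(T)$ denotes the infimum in (10) for a fixed choice of $L_1$. The filter $P$ has the right inverse $P^\dagger=N^\dagger\Theta^{-1}$.

**Lemma 1.** *Let the supremum in (10) be at most $g$ for a map $\Psi$. Put $\kappa=1+\delta\|P^\dagger\|$ and $\Psi_1(\nu)=\kappa\Psi(\nu/\kappa)$. If $\|w\|\le1$ and $\|\nu-Pw\|\le\delta$, then*

$$
\|G\Psi_1(\nu)+Qw\|\le g+\delta\|P^\dagger\|\,(g+\|Q\|).
$$

**Proof.** One has $\nu=Pw'$, where $w'=w+P^\dagger(\nu-Pw)$ and $\|w'\|\le\kappa$. Thus $\|G\Psi_1(\nu)+Qw'\|\le\kappa g$. It remains to add $\|Q(w-w')\|$. ∎

For $\ell>0$, let $\chi$ be the continuous function that equals $1$ on $[\ell,3\ell]$, vanishes outside $[0,4\ell]$, and is linear on the two remaining intervals. The kernel of any filter $R$ has a finite first moment, so

$$
\|R(\chi w)-\chi Rw\|\le c_R\|w\|/\ell. \tag{A.1}
$$

**Lemma 2.** *(a) Let $\psi$ be a causal map, defined on bounded signals supported in $[0,4\ell]$, whose values are bounded by $M$. Then, with $c$ depending only on $G$,*

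$$
\sup_{\|w\|\le1}\|G\psi(\chi Pw)+Qw\|_{[\ell,3\ell]}\ge\gamma(T)-cM/\ell.
$$

*(b) For every $\varepsilon>0$ there are $\delta>0$ and a causal map $\Psi$ of locally bounded signals, with bounded range and a positive delay, such that*

$$
\|w\|\le1,\quad\limsup_{t\to\infty}|\nu-Pw|<\delta\quad\Longrightarrow\quad\limsup_{t\to\infty}|G\Psi(\nu)+Qw|\le\gamma(T)+\varepsilon.
$$

**Proof.** For $k\in\mathbb Z$ put

$$
\psi_k(\nu)(t)=\psi\big(\chi\,\nu(\cdot+k\ell)\big)(t-k\ell),\qquad \pi_k(t)=\max\{0,\,1-|t/\ell-k-2|\}.
$$

The functions $\pi_k$ form a partition of unity, $\pi_k$ is supported in $k\ell+[\ell,3\ell]$, and $\sum_k|\pi_k(t)-\pi_k(t')|\le2|t-t'|/\ell$. The map $\Psi=\sum_k\pi_k\psi_k$ is causal and bounded by $M$. Using the first moment of the kernel of $G$, one obtains

$$
|G\Psi(\nu)+Qw|\le\sum_k\pi_k\,|G\psi_k(\nu)+Qw|+cM/\ell. \tag{A.2}
$$

For $\nu=Pw$, this inequality and shift invariance prove (a).

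For (b), use Lemma 1 to choose $\delta>0$ and a map $\psi$ with bounded range such that $\|G\psi(\nu)+Qw\|\le\gamma(T)+\varepsilon/3$ whenever $\|w\|\le1$ and $\|\nu-Pw\|\le2\delta$. Write $\chi_k=\chi(\cdot-k\ell)$, and let $\ell\ge c_P/\delta$. Under the hypothesis of (b), inequality (A.1) gives $\|\chi_k\nu-P(\chi_kw)\|\le2\delta$ for all large $k$. Also, $|Q(\chi_kw)-Qw|\le c_Q/\ell$ on the support of $\pi_k$. For sufficiently large $\ell$, (A.2) therefore yields the bound $\gamma(T)+2\varepsilon/3$.

By (A2), either $G$ or $Q$ is strictly proper. Hence one of the signals $G\Psi(\nu)$ and $Qw$ is Lipschitz in time, uniformly in $\nu$ and $w$. Delaying the output of $\Psi$ by a sufficiently small time increases the bound by at most $\varepsilon/3$. ∎

**Lemma 3.** *Let $\varepsilon>0$. Suppose that either $\mathcal D=T\subset\mathcal N$ is a model, or $T=T(d_0)$ and $\mathcal D=\bigcup_{d'\in\mathcal U}V(d')$ for a sufficiently small closed ball $\mathcal U$ centred at $d_0\in\mathcal N$. Take $\Psi$ from Lemma 2(b). Then Algorithm 1, started at any integer time from any plant state, keeps $(x,v)$ bounded and gives $\limsup|z|\le\gamma(T)+2\varepsilon$. This holds for all $d\in\mathcal D$, all $\|w\|\le1$, and all systems sufficiently close to the given one.*

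**Proof.** The first step is to show that, for any $\rho\in(0,1)$ and small enough $\mathcal U$,

$$
|\Theta Wf(t)|+|(\Lambda W-Z)f(t)|\le\rho\,\|Wf\|_{L_2[k-1,k]},\qquad t\in[k,k+1],\quad f\in\mathcal D-\mathcal D. \tag{A.3}
$$

For $\mathcal D=T$ the left side vanishes by (9). In the other case $f\in T(d_1,a_{d_2})$ with $d_1,d_2\in\mathcal U$, and by shift invariance it suffices to take $k=0$. Write $f=He^{St}\eta$ as in Statement 1. For a stable rational matrix $R$ one has $Rf=H_Re^{St}\eta$, where $H_R$ is continuous in $S$. At $d_1=d_2=d_0$ the left side of (A.3) vanishes, while $\|Wf\|_{L_2[-1,0]}$ is a norm of $\eta$ by nonresonance and analyticity. Compactness of the sphere $|\eta|=1$ now gives (A.3).

The minimum in step 2 of the algorithm is attained, because $\mathcal U$ is compact and the Gram matrices involved are continuous and positive definite. The filter $\Lambda$ is strictly proper and $\Psi$ has a delay. The loop with any plant of the form (4) is therefore solved uniquely, step by step, as a linear differential equation with known forcing.

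Let the actual system be within $\mu\le1$ of the given one. Regard it as the given system with additive signals $\Delta$ in the equations for $\dot x$, $y$ and $z$, where

$$
|\Delta(t)|\le c\mu\big(|x(t)|+|v(t)|+\|w\|\big). \tag{A.4}
$$

Constants $c$ do not depend on $\mu$, $\rho$ or the trajectory. The signal $\Delta$ enters (7), and the expressions for $x$ and $v$, through stable filters. Thus $r=Wd+n$, where $n=Nw+R_3\Delta+o_t$ and $R_3$ is a stable filter. Since $d\in\mathcal D$, the definition of $\hat d_k$ gives

$$
\|W(d-\hat d_k)\|_{L_2[k-1,k]}\le2\|n\|_{[k-1,k]}.
$$

Substitution in (12) and the use of (A.3) give, on $[k,k+1)$ with $k>t_0$,

$$
\nu=\Theta n+b_1+o_t,\qquad \tilde v=\Lambda n+\Psi(\nu)+b_2+o_t,\qquad |b_1|+|b_2|\le2\rho\|n\|_{[k-1,k]}. \tag{A.5}
$$

Here $b_1=\Theta W(d-\hat d_k)$ and $b_2=(\Lambda W-Z)(d-\hat d_k)$.

Let $X(t)$ be the essential supremum of $|x|+|v|$ on $[t_0,t]$, and let $M$ bound $\Psi$. From (A.4) and (A.5),

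$$
X(t)\le c_0+c(M+\|w\|)+c\mu X(t),
$$

where $c_0$ depends on the trajectory but not on $t$. If $c\mu\le1/2$, then $(x,v)$ is bounded. The same estimate for upper limits does not contain $c_0$. It gives $\limsup(|x|+|v|)\le2c(M+\|w\|)$, and hence $\limsup|\Delta|\le c\mu$ with a new constant. Now (7) and (A.5) imply

$$
\limsup|\nu-Pw|\le c(\mu+\rho),\qquad \limsup|z-G\Psi(\nu)-Qw|\le c(\mu+\rho). \tag{A.6}
$$

For small $\mu$ and $\rho$, Lemma 2(b) completes the proof.

If $\Psi$ is a stable strictly proper filter, the bound $M$ is replaced by $\|\Psi\|\,\|\nu\|_{[t_0,t]}$. The same argument gives (A.6) with the right sides multiplied by $\|w\|$, which proves Remark 2. ∎

The lower bound uses the Banach–Mazur theorem [17, Theorem 8.33]. Two players alternately choose nested nonempty open subsets of a space. If the second player can force their intersection to lie in a given set, then the complement of that set is meagre.

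**Lemma 4.** *Let $\mathcal O$ be an open subset of $\mathcal N$ and $T_d=T(d)$, or let $\mathcal O=T\subset\mathcal N$ be a model with its linear topology and $T_d=T$. Suppose that $\gamma(T_d)>g'>g>0$ on $\mathcal O$. Then, for every controller, $E(\mathcal K,d)\ge g$ outside a meagre subset of $\mathcal O$.*

**Proof.** Let $\Phi$ be the map $r\mapsto\tilde u$ of the controller. It may be discontinuous, so each part of the record $r$, once constructed, is kept fixed. Only its explanation in terms of $d$ and $w$ is allowed to change.

Choose $\theta\in(0,1)$ such that $\theta g'-(1-\theta)\|N_0\|>g$, and put $\delta=(1-\theta)/\|N^\dagger\|$.

*The position after $k$ moves.* The second player has a ball, times $0=\tau_0<\dots<\tau_k$, a record $r$ on $[0,\tau_k]$, and a disturbance $w$ supported in $[0,\tau_k]$ with $\|w\|\le\theta$. For every $d$ in the closure of the ball, with $\tilde v=\Phi(r)-Zd$, the following hold:

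$$
\|r-Wd-Nw\|_{[0,\tau_k]}<\delta, \tag{A.7}
$$

$$
\|\tilde v\|_{[0,\tau_j]}>j\quad\text{or}\quad\|G\tilde v+N_0w\|_{[j,\tau_j]}>\theta g'\qquad(j=1,\dots,k). \tag{A.8}
$$

Initially $w=0$ and there are no conditions.

*Choice of a test at move $k$.* Take a point $d$ in the open set chosen by the first player, and use (8) for $T_d$. Put $M=k/\theta+\|\Lambda N\|+1$. A large $\ell$ will be chosen first, and then a large $\sigma>\max\{k,\tau_{k-1}\}$. Constants in $O(1/\ell)$ may depend on $d$ and $k$, but not on $\sigma$. The symbol $o_\sigma$ denotes terms that tend to zero uniformly as $\sigma\to\infty$ with $\ell$ fixed. Put $\tau_k=\sigma+4\ell$.

For a bounded signal $\nu$ supported in $[0,4\ell]$, let $\eta$ solve $\dot\eta=S\eta+L_1\nu$ and vanish on $t\le0$. Extend the record to $(\tau_{k-1},\tau_k]$ by

$$
r_\nu=Wd+Nw+\theta(\nu+H_1\eta)(\cdot-\sigma).
$$

On $[0,4\ell]$ define

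$$
\psi^0(\nu)=\theta^{-1}\big(\Phi(r_\nu)-Zd\big)(\cdot+\sigma)-H_2\eta,
$$

and set $\psi^0(\nu)=0$ elsewhere. Let $\psi(\nu)$ be the pointwise projection of $\psi^0(\nu)$ onto the ball of radius $M$. The map $\psi$ is causal. By Lemma 2(a) there is a signal $\omega$, $\|\omega\|\le1$, such that for $\nu=\chi P\omega$

$$
\|G\psi(\nu)+Q\omega\|_{[\ell,3\ell]}\ge\gamma(T_d)-(cM+1)/\ell. \tag{A.9}
$$

Adopt the corresponding record $r_\nu$.

*Explanation of the new record.* The solution $\eta$ differs from the bounded solution $(sI-S)^{-1}L_1\nu$ by $e^{St}\eta_0$, where $\eta_0=\int_0^{4\ell}e^{-St}L_1\nu\,dt$. The function $f=He^{St}\eta_0$ lies in a bounded subset of $T_d$ that does not depend on $\sigma$. By (9) and (A.1), uniformly on $\mathbb R$,

$$
\nu+H_1\eta=Wf+N(\chi\omega)+O(1/\ell),\qquad H_2\eta=Zf+\Lambda N(\chi\omega)+O(1/\ell). \tag{A.10}
$$

Put $w^+=w+\theta(\chi\omega)(\cdot-\sigma)$. The supports are disjoint, so $\|w^+\|\le\theta$. Let $d^+$ be given by Statement 2 for $\theta f$ and $t_*=4\ell$. If $\mathcal O$ is a model, simply take $d^+=d+\theta f(\cdot-\sigma)$.

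As $\sigma\to\infty$, one has $d^+\to d$, while $N(w^+-w)$ and $N_0(w^+-w)$ tend to zero uniformly on $[0,\tau_{k-1}]$. Hence, for large $\sigma$, the point $d^+$ lies in the first player's set, and all earlier strict inequalities hold for $(d^+,w^+)$. On $(\tau_{k-1},\tau_k]$, relation (A.10) gives

$$
r_\nu-Wd^+-Nw^+=O(1/\ell)+o_\sigma .
$$

This establishes (A.7) for $(d^+,w^+)$.

To check (A.8) for $j=k$, put $\tilde v=\Phi(r_\nu)-Zd^+$ and suppose that $\|\tilde v\|_{[0,\tau_k]}\le k$. By (A.10), on $[0,4\ell]$,

$$
\tilde v(\cdot+\sigma)=\theta\big(\psi^0(\nu)+\Lambda N(\chi\omega)\big)+O(1/\ell)+o_\sigma .
$$

For large $\ell$ and $\sigma$ this implies $|\psi^0(\nu)|\le M$, so $\psi^0(\nu)=\psi(\nu)$. The signals $\tilde v$, $w$ and $\big(\Lambda N(\chi\omega)\big)(\cdot-\sigma)$ are bounded independently of $\ell$ and $\sigma$. Since the kernels decay exponentially, their values before time $\sigma$ contribute only $O(1/\ell)$ after time $\sigma+\ell$. Using (A.1) for $Q$, one obtains on $[\ell,3\ell]$

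$$
(G\tilde v+N_0w^+)(\cdot+\sigma)=\theta\big(G\psi(\nu)+Q\omega\big)+O(1/\ell)+o_\sigma .
$$

By (A.9) and $\gamma(T_d)>g'$, the second inequality in (A.8) holds if first $\ell$ and then $\sigma$ are large enough.

With the record fixed, the finitely many strict inequalities are open conditions on $d^+$. The second player chooses a ball around $d^+$, of radius less than $1/k$, whose closure lies in the first player's set and satisfies all of them.

*Passage to the limit.* The balls intersect in one point $d_\infty$. The records define $r$ on $[0,\infty)$. The disturbances stabilize on bounded intervals to a signal $w_\infty$ with $\|w_\infty\|\le\theta$, and their images under filters converge locally uniformly. Thus (A.7) and (A.8) hold for $(d_\infty,w_\infty)$ with nonstrict inequalities.

Let $\zeta=r-Wd_\infty-Nw_\infty$ on $t\ge0$ and $\zeta=0$ on $t<0$. Then $w_*=w_\infty+N^\dagger\zeta$ satisfies $\|w_*\|\le1$, and $r=Wd_\infty+Nw_*$ holds exactly on $t\ge0$. For a suitable $x(0)$, the record $r$ is therefore produced by the closed loop.

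If the first alternative in (A.8) holds for infinitely many $j$, then $\tilde v$ is unbounded and $E(\mathcal K,d_\infty)=\infty$. Otherwise (7) gives

$$
\limsup|z|\ge\theta g'-(1-\theta)\|N_0\|>g.
$$

In both cases $E(\mathcal K,d_\infty)\ge g$, and the Banach–Mazur theorem applies. ∎

**Proof of Theorem 1.** Lemma 3 with $\mathcal D=T$ gives $\Gamma(T)\le\gamma(T)$. Lemma 4 with $\mathcal O=T$ and the Baire theorem give the opposite inequality. In particular, $\gamma(T)$ does not depend on $L_1$. The choice $\Psi=0$ shows that $\gamma(T)\le\|Q\|$.

For $d$ near a given point, use the coordinates of Statement 1 and keep $L_1$ fixed. Then $P$, $Q$ and $P^\dagger$ are continuous in $d$ in the induced norm. If two such problems satisfy $\|P-P'\|\le\delta$ and $\|Q-Q'\|\le\delta$, then Lemma 1 with $\nu=P'w$ gives

$$
\gamma(T')\le\gamma(T)+\delta\big(1+2\|P^\dagger\|\,\|Q\|\big).
$$

Interchanging the two problems proves continuity. ∎

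**Proof of Theorem 2.** (a) The set in question is contained in the union, over rational $0<g<g'$, of the sets $\{d:\ E(\mathcal K,d)<g,\ \Gamma(T(d))>g'\}$. By Theorem 1 the condition $\Gamma(T(d))>g'$ defines an open set. Each set in the union is therefore meagre by Lemma 4.

(b) By Lemma 3 and continuity, $\mathcal N$ is covered by countably many compact balls $\mathcal U_i\subset\mathcal N$ with the following property. A controller $\mathcal K_i$, started at any integer time, gives an error of at most $\Gamma(T(d))+\varepsilon$ for every $d\in\mathcal U_i$.

Enumerate the hypotheses "$d\in\mathcal U_i$ and $|x(0)|\le j$", $i,j\in\mathbb N$, and apply the controller of the current hypothesis. At each integer time, check whether some $d$ and $x(0)$ allowed by the hypothesis, and some $w$ with $\|w\|\le1$, reproduce the recorded $y$ under the applied $u$. If not, pass to the next hypothesis and start its controller.

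A true hypothesis is never rejected, so there are finitely many switches. The last hypothesis explains the record on every finite interval. Its parameter set is compact, the unit ball of $L_\infty$ is weak-* sequentially compact, and filters are weak-* continuous. Hence one triple $(d',x'(0),w')$ allowed by this hypothesis explains the whole record.

By (7), $W(d-d')$ is bounded on $t\ge0$. A signal from $\mathcal M$ with this property is zero, and nonresonance gives $d=d'$. Thus $d$ lies in the ball of the last hypothesis, which proves (b).

By (b), $\Gamma(\mathcal O)$ does not exceed the right side of (11). By (a), every controller satisfies $E(\mathcal K,d)\ge\Gamma(T(d))$ on a dense subset of $\mathcal O$. Continuity of $\Gamma(T(d))$ gives equality. ∎

**Proof of Remark 1.** The objects $W$, $Z$, $G$ and $\Phi$ do not depend on $N_1,N_2$. The filters $P$, $Q$, $P^\dagger$ remain continuous in $d$, and so does $\Gamma(T(d))$. Lemma 3 already allows small changes of the filters, so the proof of (b) is unchanged.

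For (a), apply Lemma 4 on countably many small balls. On each ball choose $\theta$ and $\delta$ using upper bounds for $\|N_0\|$ and $\|N^\dagger\|$. Read (A.7) and (A.8) with the filters corresponding to $d$; these are still open conditions. Replacing $d$ by $d^+$ changes the filters by $o_\sigma$ in norm, and such terms are already allowed in every estimate. ∎

**Proof of Theorem 3.** Part (a) follows from Lemma 3 and Theorem 1.

For (b), specify the filters by state-space realizations without imaginary eigenvalues. The pairs (system, signal) described in the theorem then form a subset of a countable union of Euclidean spaces. By Lemma 3, each pair has a compact neighbourhood on which one controller keeps $(x,v)$ bounded and gives $\limsup|z|\le g$. Take these neighbourhoods among systems with $z=K_0y$ and signals with exponents in $\Omega$. Countably many of them cover all the pairs.

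Use the switching rule from the proof of Theorem 2(b), with the system included in the hypothesis. Again the switching stops, and one pair from the last neighbourhood, with a signal $d'$, explains the whole record. From the last switch onwards, the record is a closed-loop trajectory of that pair. Therefore $\limsup|K_0y|\le g$, and the signals $u-U(p)d'$ and $y-Y(p)d'$ are bounded. Since $K_0y$ is also the actual error, the first assertion follows.

Now form $r$ by (6) with the matrices of the actual system. The boundedness just obtained shows that $r-Wd'$ is bounded, while (7) shows that $r-Wd$ is bounded. Hence $W(d-d')=0$. If (5) holds throughout $\Omega$, then $d=d'$. In that case $v$ and $Dx$ are bounded, and $x$ is bounded by detectability. ∎
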